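# Bayesian Constraint Relaxation at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint relaxation replaces an equality constraint by a kernel of width $\lambda$, so that generic samplers can be used. Accuracy requires small $\lambda$, and the cost of generic samplers at a fixed width grows as a power of $1/\lambda$. We show that this cost can be reduced exponentially. If the width is sampled together with the parameter, random walk Metropolis has inverse spectral gap of order $\log^2(1/\lambda)$. For $s$ well-conditioned smooth constraints and a Gaussian kernel, tightening the relaxation costs an additive term of order $s^2\log^2(1/\lambda)$ in any ambient dimension, and no tempered Metropolis scheme does better. Under an isoperimetric condition, this gives a derivative-free, polynomial-time sampler on implicitly defined manifolds. With distance-based kernels, the order $\log^2(1/\lambda)$ holds for every compact semialgebraic set of positive codimension, even a singular or disconnected one. It also bounds the warm-start mixing time for almost every level set of a nondegenerate Lipschitz map, including under Gaussian priors in infinite dimensions.

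## 1 Introduction

Many posterior distributions lie on, or very near, a set of lower dimension than the parameter space. This happens under orthogonality, rank and sparsity restrictions, and when a few nonlinear functionals are observed with little noise. Duan et al. (2020) proposed to handle a constraint $\nu(\theta)=0$ by multiplying the unconstrained posterior by $\exp\{-\|\nu(\theta)\|_1/\lambda\}$. The result is an ordinary density, to which standard algorithms apply, and it approaches the constrained posterior as $\lambda\to0$. They also observed that a tight relaxation slows Hamiltonian Monte Carlo, and advised against making it tighter than necessary.

Whether generic samplers can reach high accuracy cheaply is therefore central to the method. There are three obstacles. First, at a fixed width the step size of random walk and Hamiltonian proposals must shrink polynomially with $\lambda$ (Beskos et al., 2018; Au et al., 2023). The guarantees of Gürbüzbalaban et al. (2024) for penalized Langevin algorithms are likewise polynomial in the inverse accuracy. Second, samplers that follow the geometry avoid this slowdown, but they need a smooth manifold, derivatives and nonlinear solves (Zappa et al., 2018; Lelièvre et al., 2019; Au et al., 2023). Third, the usual theory of tempering does not help. It requires fast mixing at every temperature within each of a fixed collection of regions or mixture components (Woodard et al., 2009; Ge et al., 2018). Near a set of positive dimension, mixing within a fixed region is exactly what is slow.

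Our starting point is that this mixing is unnecessary. The position of $\theta$ along the constrained set has nearly the same distribution at all small widths, so it need only be refreshed at large widths. While the width is small, the sampler has only to rescale the constraint violation. Tiny random walk steps can do this, and there are only logarithmically many scales to cross.

The algorithm is simulated tempering (Marinari and Parisi, 1992; Geyer and Thompson, 1995), and varying a tolerance is an established idea (Bortot et al., 2007; Golchi and Campbell, 2016). Wang and Han (2026) couple a manifold sampler to a relaxed chain in order to move between components. The closest calculation is that of Prangle et al. (2018), who obtain a squared logarithmic cost for rare-event approximate Bayesian computation by assuming ideal mixing at each tolerance. Our analysis is related in spirit to the multiscale walks in convex bodies of Narayanan et al. (2023), and to the transport analysis of annealing of Guo et al. (2025).

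The contribution of this article is to prove the squared logarithmic cost for the actual Markov chain, with no mixing assumption at small widths. We treat smooth constraints with explicit dimension dependence, singular sets, and Lipschitz constraints in finite or infinite dimension, and we give matching lower bounds. We know of no earlier subpolynomial bound for a generic sampler in any of these settings.

## 2 Multiscale Relaxation Methodology

### 2.1 Notation and Framework

Let $\theta\in\mathbb R^r$, and let $f=\mathcal L\,\pi_{\mathcal R}$ be the product of the likelihood and the unconstrained prior density, assumed integrable. The constrained set $\mathcal D$ is nonempty and has codimension $s\ge1$. Given a function $V\ge0$ that vanishes exactly on $\mathcal D$, the relaxed posterior of width $t$ is
$$
\pi_t(d\theta)\propto f(\theta)\exp\{-(V(\theta)/t)^p\}\,d\theta,\qquad p\in\{1,2\}.
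$$
When $\mathcal D=\{\nu=0\}$ for a map $\nu:\mathbb R^r\to\mathbb R^s$, we take $V=\|\nu\|_p$ unless stated otherwise. The case $p=1$ is the kernel of Duan et al. (2020). The corresponding sharp posterior $\pi_{\mathcal D}$ is the normalization of
$$
\omega(dx)=f(x)J(x)^{-1}\mathcal H^{r-s}(dx),\qquad J=\det(D\nu\,D\nu^T)^{1/2},
$$
where $\mathcal H^{r-s}$ is Hausdorff measure on $\mathcal D$. Taking $V$ to be the Euclidean distance to $\mathcal D$, with $p=2$, gives the priors of Presman and Xu (2023). We write $|\cdot|$ for the Euclidean norm.

For a Markov kernel $P$ reversible with respect to $\Pi$, the *inverse spectral gap* $\tau$ is the smallest constant such that, for all $g$,
$$
\operatorname{Var}_\Pi(g)\le\tau\,\mathcal E(g),\qquad \mathcal E(g)=\tfrac12\iint\{g(x)-g(x')\}^2\,\Pi(dx)P(x,dx').
$$
A stationary average of $n$ values of $g$ has variance at most $2\tau\operatorname{Var}_\Pi(g)/n$. The lazy chain $(I+P)/2$, started from a density bounded by $M$ with respect to $\Pi$, is within $\epsilon$ of $\Pi$ in total variation after $O\{\tau\log(M/\epsilon)\}$ steps.

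### 2.2 Constructing the Joint Distribution

Choose a loose width $\lambda_0$ and an integer $m\ge1$, and set
$$
\lambda_j=\lambda_0e^{-j/s}\quad(0\le j\le m),\qquad \lambda=\lambda_m .
$$
Thus $m=s\log(\lambda_0/\lambda)$. Define
$$
U_j=(V/\lambda_j)^p,\qquad \mu_j(d\theta)=\lambda_j^{-s}e^{-U_j(\theta)}f(\theta)\,d\theta,\qquad \Pi(d\theta,j)\propto w_j\,\mu_j(d\theta),
$$
where $w_0=w_m=1$ and $w_j=1/m$ otherwise. Given $j=m$, the parameter has exactly the tight relaxed posterior $\pi_\lambda$.

The factor $\lambda_j^{-s}$ makes the total masses of the $\mu_j$ comparable, so no normalizing constants need to be estimated. After summing over $j$, the kernel decays like $V^{-s}$ between the two extreme scales. The construction can thus be read as a relaxation with a particular polynomial tail.

### 2.3 Constructing the Sampler

Each iteration makes one of two moves, with probability $1/2$ each.

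1. Keep $j$ and update $\theta$ with a kernel $P_j$ reversible for $\pi_{\lambda_j}$.
2. Keep $\theta$, propose $j+1$ or $j-1$ with equal probability, and apply the Metropolis rule for $\Pi$. Proposals outside $\{0,\dots,m\}$ are rejected.

Unless stated otherwise, $P_j$ is random walk Metropolis with proposal $\mathrm N(\theta,\sigma_j^2I)$ and $\sigma_j=\lambda_js^{-1/p}$. An iteration then needs at most one evaluation of $f$ and $V$. From now on $\tau$ is the inverse spectral gap of this sampler, and $\tau_0$ is that of $P_0$.

As a guiding example, let $\mathcal D$ be a circle in the plane. The kernel $P_m$ alone needs about $\lambda^{-2}$ steps to diffuse around the circle. The joint chain instead walks to $j=0$ in about $m^2$ steps, moves around the circle there, and returns. None of the fine levels mixes during this trip.

## 3 Theory

We begin with smooth constraints, where the dependence on dimension can be made explicit. All proofs are in the Appendix.

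**Condition 1.** The map $\nu$ is continuous on $\mathbb R^r$. On the tube $\mathcal T=\{|\nu|<R\}$, $\nu$ is $C^2$, $f$ is positive and $C^1$, the $s$ singular values of $D\nu$ lie in $[1/\kappa,1]$, and
$$
|D^2\nu[u,v]|\le K|u||v|,\qquad|\nabla\log f|\le K .
$$
The widths satisfy $R\le1/(100\kappa^2Kr)$ and $\lambda_0\le R/(100s)$.

The upper bound on the singular values is a normalization of $\nu$. Nothing further is assumed outside $\mathcal T$, and $\mathcal D$ need not be connected.

**Theorem 1.** *Assume Condition 1, and let $P_0$ be any kernel reversible for $\pi_{\lambda_0}$. There are universal constants $c,C>0$ such that*
$$
\tau\le C\big\{\tau_0+\kappa^2s^{4/p}\log^2(\lambda_0/\lambda)\big\},\qquad \Pi(j=m)\ge c\,\pi_{\lambda_0}(\mathcal T).
$$

Any reversible sampler that works for the loose relaxation, such as Hamiltonian Monte Carlo, can serve as $P_0$. Tightening the relaxation adds a term that involves the ambient dimension, the curvature and the likelihood only through $\log\lambda_0$.

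Singular sets need a different choice of $V$. For $\nu(\theta)=\theta_1\theta_2$ and a uniform $f$ on $[-1,1]^2$, the relaxation based on $|\nu|$ converges to a point mass at the origin. Euclidean distance avoids this collapse. The next condition covers it, and involves no derivatives.

**Condition 2.** The function $f$ lies between two positive constants on $[0,1]^r$ and vanishes elsewhere, $V$ is Lipschitz on this cube, and $\lambda_0=1$. For some $B$, with volumes taken within the cube,
$$
\operatorname{vol}\{\theta:V(\theta)\le t,\ |\theta-x|\le u\}\le Bt^su^{r-s}\quad\text{for all }x\text{ and }t,u>0, \tag{1}
$$
and $\operatorname{vol}\{V\le t\}\ge t^s/B$ for $t\le1$.

**Theorem 2.** *Under Condition 2 there are $c,C>0$, not depending on $\lambda$, such that*
$$
c\log^2(1/\lambda)\le\tau\le C\log^2(1/\lambda),\qquad\Pi(j=m)\ge c .
$$

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

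**Corollary 1.** *Let $\mathcal D\subset(0,1)^r$ be any compact semialgebraic set of dimension $r-s$, and let $V$ be the Euclidean distance to $\mathcal D$. Let $f$ be positive and Lipschitz on the cube and zero elsewhere, and let $\lambda_0=1$. Then Theorem 2 applies. Moreover, there are $\beta,C>0$ such that*
$$
\left|\int\varphi\,d\pi_\lambda-\frac{\int_{\mathcal D}\varphi f\,d\mathcal H^{r-s}}{\int_{\mathcal D}f\,d\mathcal H^{r-s}}\right|\le C\lambda^\beta
$$
*for every $1$-Lipschitz $\varphi$ with $|\varphi|\le1$.*

The co-area construction used by Duan et al. (2020) asks only for a Lipschitz map with positive Jacobian. Our third result has this generality, and also allows an infinite-dimensional parameter.

**Condition 3.** The prior $\gamma$ is a centered nondegenerate Gaussian measure on a separable Hilbert space, with coordinates taken in an eigenbasis of its covariance. The likelihood $\mathcal L$ is bounded, and bounded away from zero on bounded sets. The map $\nu$, with values in $\mathbb R^s$, is Lipschitz on bounded sets. Its matrix of partial derivatives has rank $s$ at $\gamma$-almost every point.

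Here the constraint is $\nu(\theta)=y$. We put $V=\|\nu-y\|_p$ and $\lambda_0=1$, and replace $f\,d\theta$ by $\mathcal L\,d\gamma$. For $P_j$ we use the Metropolis kernel with the preconditioned Crank–Nicolson proposal (Cotter et al., 2013),
$$
\theta'=(1-\lambda_j^2)^{1/2}\theta+\lambda_j\xi,\qquad\xi\sim\gamma .
$$

**Theorem 3.** *Assume Condition 3. For almost every $y$ under the prior law of $\nu(\theta)$, the following hold with constants not depending on $\lambda$.*

*(a) The probabilities $\Pi(j=0)$ and $\Pi(j=m)$ are at least $c>0$.*

*(b) For every $M$ and $\epsilon>0$ there is a $C$ such that the lazy sampler, started from a density bounded by $M$ with respect to $\Pi$, is within $\epsilon$ of $\Pi$ in total variation after $C\log^2(1/\lambda)$ steps.*

*In finite dimension, with $\nu\in C^1$ and $\mathcal L$ continuous, (a) and (b) hold at every $y$ where the function*
$$
q(y)=\int_{\{\nu=y,\ J>0\}}fJ^{-1}\,d\mathcal H^{r-s}
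$$
*is finite, positive and continuous.*

Continuity of $q$ is also the hypothesis under which Duan et al. (2020) study convergence of the relaxed posterior. One admissible start is $j=0$ with $\theta\sim\pi_{\lambda_0}$, which can be drawn by rejection from the prior.

The constants in Theorems 2 and 3 depend on the problem and can be large. Theorem 3 does not assert a spectral gap, and its dependence on $\epsilon$ is not explicit.

## 4 Posterior Computation

Theorem 1 leaves the cost $\tau_0$ of the loose relaxation to be bounded. This can be done in terms of the sharp posterior alone. Say that $\pi_{\mathcal D}$ has Cheeger constant at least $h$ if
$$
\int\Big|\psi-\int\psi\,d\pi_{\mathcal D}\Big|\,d\pi_{\mathcal D}\le h^{-1}\int|\nabla_{\mathcal D}\psi|\,d\pi_{\mathcal D}
$$
for all bounded locally Lipschitz $\psi$, where $\nabla_{\mathcal D}$ is the gradient along $\mathcal D$.

**Theorem 4.** *Assume Condition 1, with equality in the bounds on $R$ and $\lambda_0$, and let $\pi_{\mathcal D}$ have Cheeger constant at least $h$. Set $f=0$ outside $\mathcal T$, and let $P_0$ be random walk Metropolis with $\sigma_0=R/(200\kappa s^{5/2})$. Then, with universal constants,*
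$$
\tau\le C\big\{\kappa^6s^5r^2(1+K/h)^2+\kappa^2s^{4/p}\log^2(\lambda_0/\lambda)\big\},
$$
*and levels $0$ and $m$ each have probability at least $c$. For $1$-Lipschitz $\varphi$ with $|\varphi|\le1$,*
$$
\Big|\int\varphi\,d\pi_\lambda-\int\varphi\,d\pi_{\mathcal D}\Big|\le Cs\lambda(\kappa+1/R).
$$

Start the lazy chain at level $0$, from a density bounded by $M$ with respect to $\pi_{\lambda_0}$, and keep its final state if $j=m$. For a suitable $\lambda$, this samples $\pi_{\mathcal D}$ to accuracy $\epsilon$ in the bounded Lipschitz metric. The number of function evaluations is polynomial in $r$, $\kappa$, $K/h$ and $\log\{(1+1/K)M/\epsilon\}$. No gradient, projection or geodesic is computed.

We next show that the rate cannot be improved by tuning, and that varying the width is essential. The proof of (a) uses the observation of Caracciolo et al. (1994) that a stationary Metropolis step changes the energy by a bounded amount in mean square.

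**Theorem 5.** *(a) Assume Condition 1 with $f=1_{\mathcal T}$. Consider any reversible chain on pairs $(\theta,t)$, $t\in[\lambda,\lambda_0]$, whose stationary law has $\theta\mid t\sim\pi_t$ and gives probability at least $b$ to each endpoint. Suppose that each step, with probabilities depending only on $t$, either leaves $\theta$ fixed or makes one Metropolis update for $\pi_t$ with a symmetric proposal. If $\lambda_0/\lambda\ge C$, its inverse spectral gap is at least $c\,b\,s^2\log^2(\lambda_0/\lambda)$, where $c,C$ are universal.*

*(b) Assume Condition 2 with $s<r$. For every $\sigma$, random walk Metropolis for $\pi_\lambda$ with proposal $\mathrm N(\theta,\sigma^2I)$ has inverse spectral gap at least $c\lambda^{-\min(s,2)}$, where $c>0$ depends on neither $\lambda$ nor $\sigma$.*

Thus Theorem 1 is sharp in $\lambda$ for both kernels, and sharp in $s$ for $p=2$. We do not claim that the factor $s^4$ for $p=1$ is optimal.

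## 5 Orthonormal, Low-Rank and Sparse Parameters

For an $n\times k$ matrix $X$, let $\nu(X)=(X^TX-I)/4$, written in an orthonormal basis of the symmetric matrices. Then $s=k(k+1)/2$, and the adjoint of $D\nu$ is $S\mapsto XS/2$. On $\{|\nu|<1/8\}$ its singular values lie in $[1/3,1]$. If $\log f$ is $C^1$ with bounded gradient on this set, Condition 1 holds with $\kappa=3$ and $K=\max(1,\sup|\nabla\log f|)$. With the Gaussian kernel, tightening orthonormality adds $O\{k^4\log^2(\lambda_0/\lambda)\}$ to the inverse gap, however large $n$ is. The sphere is the case $k=1$.

The $n_1\times n_2$ matrices of rank at most $k$ in a Frobenius ball form a singular set of codimension $(n_1-k)(n_2-k)$, and the distance to it is computed from singular values. After rescaling into the cube, Corollary 1 applies. It also applies to vectors in a ball with at most $k$ nonzero entries. There the limit is a spike-and-slab posterior, and the sampler changes support without transdimensional moves. In both cases, take $\lambda$ to be a suitable negative power of the run length $N$. A stationary run then estimates sharp posterior means of Lipschitz functions with error $O_P(N^{-1/2}\log N)$.

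## 6 Inverse Problems with Vanishing Noise

Let $\theta$ be a function with a Gaussian prior, and let $y$ be an observation of $s$ nonlinear functionals $\nu(\theta)$ with noise covariance $\lambda^2I/2$. The posterior is $\pi_\lambda$ with $p=2$ and $\mathcal L=1$. At a fixed noise level, the Crank–Nicolson sampler has dimension-free convergence under suitable conditions (Hairer et al., 2014). For concentrating posteriors, Rudolf and Sprungk (2022) show that Hessian-informed proposals have stable acceptance rates and normalized jump distances.

Theorem 3 addresses both limits together. It holds on the function space itself, allows concentration on a curved and nonsmooth set, and loses only $\log^2(1/\lambda)$ as the noise vanishes with $y$ fixed. It applies equally to approximate Bayesian computation with a Lipschitz simulator driven by Gaussian variables, with $\lambda$ as the tolerance.

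## Appendix: Proofs

Constants $c,C$ may change from line to line, with the dependence allowed in the result being proved.

### A.1 A Reduction

For $g\in L^2(\Pi)$ write $g_j=g(\cdot,j)$, and let $\|\cdot\|_j$ be the norm of $L^2(\mu_j)$. Let $Z_j$ be the mass of $\mu_j$, and $Z=\sum_jw_jZ_j$. Put
$$
\Gamma_j(\theta)=\int\{g_j(\theta)-g_j(\zeta)\}^2P_j(\theta,d\zeta),\qquad
\Delta_j^2=\int\Gamma_j\,d\mu_j+\|g_j-g_{j-1}\|_j^2,\qquad\Delta=\sum_{j=0}^m\Delta_j,
$$
with $g_{-1}=g_0$.

Let $S_j=\{U_j\le4s\}$. We have $d\mu_{j-1}/d\mu_j=\exp\{-1+(1-e^{-p/s})U_j\}$ and $s(1-e^{-1/s})\ge1-e^{-1}$. Hence
$$
\mu_j\le e\,\mu_{j-1}\ \text{ everywhere},\qquad\mu_j\le\mu_{j-1}/4\ \text{ outside }S_j. \tag{2}
$$
The Dirichlet form of the sampler is given by
$$
4Z\mathcal E(g)=\sum_jw_j\int\Gamma_j\,d\mu_j+\sum_{j\ge1}\int(g_j-g_{j-1})^2\,d\min(w_j\mu_j,w_{j-1}\mu_{j-1}).
$$
By (2) and $w_j\ge1/m$, we get $\sum_j\Delta_j^2\le4emZ\mathcal E(g)$. The Cauchy–Schwarz inequality and the definition of $\tau_0$ give
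$$
\Delta^2\le8em^2Z\mathcal E(g),\qquad\|g_0\|_0^2\le2\tau_0Z\mathcal E(g)\quad\text{if }\int g_0\,d\mu_0=0. \tag{3}
$$

**Lemma 1.** *Suppose that $a,b\ge1$ and $\|g_k1_{S_k}\|_k\le a\|g_0\|_0+b\Delta$ for all $g$ and $k\ge1$. Then $\tau\le C(a^2\tau_0+b^2m^2)$ with $C$ universal, and $Z\le12a^2Z_0$.*

*Proof.* Outside $S_k$, write $g_k=(g_k-g_{k-1})+g_{k-1}$. By (2),
$$
\|g_k\|_k\le\|g_k1_{S_k}\|_k+\Delta_k+\tfrac12\|g_{k-1}\|_{k-1}.
$$
Induction gives $\max_k\|g_k\|_k\le2a\|g_0\|_0+4b\Delta$. Since $\sum_jw_j\le3$,
$$
Z\int g^2\,d\Pi\le3\,(2a\|g_0\|_0+4b\Delta)^2 .
$$
For the first claim, subtract a constant so that $\int g_0\,d\mu_0=0$, and apply (3). For the second, take $g=1$. ∎

As in Lovász and Simonovits (1993), we compare nearby points through the overlap of their transition laws. If $P_j(\theta,\cdot)$ and $P_j(\theta',\cdot)$ have common mass at least $c$, the triangle inequality in $L^2$ of the common part gives
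$$
|g_j(\theta)-g_j(\theta')|\le c^{-1/2}\{\Gamma_j(\theta)^{1/2}+\Gamma_j(\theta')^{1/2}\}. \tag{4}
$$

### A.2 Proof of Theorem 1

*Step 1: coordinates on the tube.* Write $F=D\nu$ and $A=F^T(FF^T)^{-1}$, so that $\|A\|\le\kappa$. Differentiation gives
$$
dA=-A(dF)A+(I-AF)(dF)^T(FF^T)^{-1}.
$$
The derivative of $A$ in a unit direction therefore has norm at most $2\kappa^2K$. For fixed $y\in\mathbb R^s$ it follows that
$$
|\operatorname{div}(fAy)|/f\le3\kappa^2Kr|y|\le|y|/R. \tag{5}
$$

For $x\in\mathcal D$ and $|y|<R$, let $\Phi(x,y)$ be the solution at time one of $\dot\theta=A(\theta)y$, started at $x$. Along the solution $\nu(\theta_t)=ty$ and the speed is at most $\kappa|y|$, so the solution exists and stays in $\mathcal T$. Running the flow backwards shows that $\Phi$ is a $C^1$ diffeomorphism from $\mathcal D\times\{|y|<R\}$ onto $\mathcal T$.

Since the flow translates $\nu$, its Jacobian determinant equals its tangential Jacobian times $J(x)/J\{\Phi(x,y)\}$. The co-area formula, Liouville's formula and (5) give, in these coordinates,
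$$
f(\theta)\,d\theta=\rho(x,y)\,\omega(dx)\,dy,\qquad|\log\rho(x,y)|\le|y|/R. \tag{6}
$$

*Step 2: overlap.* Fix $j\ge1$ and $\theta$ with $U_j(\theta)\le30s$. Then $|\nu(\theta)|\le0.3R$. Let $W\sim\mathrm N(0,I_r)$. By Markov's inequality, with probability at least $0.9$,
$$
|W|^2\le30r,\qquad|FW|^2\le30s,\qquad|\langle\nu,FW\rangle|\le6|\nu|,
$$
where $F$ and $\nu$ are evaluated at $\theta$.

On this event, apply Taylor's formula along the segment from $\theta$ to $\zeta=\theta+\sigma_jW$, up to its first exit from $\mathcal T$. The linear term is at most $0.06R$ and the remainder is at most $15Kr\sigma_j^2\le\sigma_j$. So there is no exit, and
$$
|\nu(\zeta)-\nu-\sigma_jFW|\le\sigma_j,\qquad|\log f(\zeta)-\log f(\theta)|\le1 .
$$
For $p=1$ this gives $U_j(\zeta)-U_j(\theta)\le7s\sigma_j/\lambda_j=7$. For $p=2$ it gives
$$
U_j(\zeta)-U_j(\theta)\le(14\sigma_j|\nu|+49s\sigma_j^2)/\lambda_j^2\le C .
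$$
Such proposals are thus accepted with probability at least a universal $c$.

Now let $\theta,\theta'\in\{U_j\le30s\}$ with $|\theta-\theta'|\le\sigma_j$, labeled so that $\theta$ has the larger target density. Every proposed point is at least as likely to be accepted from $\theta'$ as from $\theta$. The two proposal laws differ by at most $0.4$ in total variation. The transition laws therefore have common mass at least $c/2$, and (4) holds for such pairs.

*Step 3: comparison of adjacent levels.* Define
$$
\Lambda(dx,dz)=\omega(dx)\,e^{-\|z\|_p^p}\,1\{\|z\|_p^p\le4s\}\,dz,\qquad G_j(x,z)=g_j\{\Phi(x,\lambda_jz)\}.
$$
By (6), the image of $\Lambda$ under $(x,z)\mapsto\Phi(x,\lambda_jz)$ is within a factor $e$ of $\mu_j$ restricted to $S_j$. After rescaling, all levels thus look like the same measure.

Let $j\ge1$ and $t\in[\lambda_j,\lambda_{j-1}]$. For $(x,z)$ in the support of $\Lambda$, at the point $\Phi(x,tz)$ we have
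$$
U_j-\|z\|_p^p\le4s(e^{p/s}-1)\le26 .
$$
So this point lies in $\{U_j\le30s\}$, and by (6) the image of $\Lambda$ under $(x,z)\mapsto\Phi(x,tz)$ is at most $C\mu_j$.

Over this range of $t$, the curve $t\mapsto\Phi(x,tz)$ has length at most
$$
\kappa(4s)^{1/p}\cdot2\lambda_j/s\le8\kappa s^{2/p-1}\sigma_j .
$$
Divide the range into $n=\lceil8\kappa s^{2/p-1}\rceil$ equal parts and apply (4) to each. At the last point, change from $g_j$ to $g_{j-1}$. Each of the resulting $n+1$ increments has $L^2(\Lambda)$ norm at most $C\Delta_j$. Hence $\|G_j-G_{j-1}\|_{L^2(\Lambda)}\le Cn\Delta_j$, and summing over $j\le k$ gives
$$
\|g_k1_{S_k}\|_k\le C\|g_0\|_0+Cn\Delta .
$$
Lemma 1 and $m=s\log(\lambda_0/\lambda)$ give the bound on $\tau$, together with $Z\le CZ_0$.

Finally, under the density proportional to $e^{-\|z\|_p^p}$, the variable $\|z\|_p^p$ is Gamma with shape $s/p$. It is at most $4s$ with probability at least $3/4$. By (6), $Z_m\ge\mu_m(S_m)\ge c\mu_0(\mathcal T)$. Thus $\Pi(j=m)=Z_m/Z\ge c\pi_{\lambda_0}(\mathcal T)$. ∎

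### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Integrating the volume bounds over the level sets of $V$ gives $c\le Z_j\le C$. Hence both end levels have probability at least $c$. The function $g(\theta,j)=j$ has variance at least $cm^2$ and $\mathcal E(g)\le1$, which proves the lower bound. Also $\tau_0\le C$, because $P_0$ dominates a multiple of $\pi_{\lambda_0}$.

Let $\mathcal Q_j$ be the partition into dyadic cubes with side in $(\lambda_j/2,\lambda_j]$. These partitions are nested. Call $Q\in\mathcal Q_j$ *active* if it meets $S_j$, and let $T_j$ be the union of the active cubes. The sets $S_j$ decrease with $j$, and so do the $T_j$. Let $\bar g_j$ be equal, on each cube of $\mathcal Q_j$, to the Lebesgue average of $g_j$ over that cube.

On an active cube, $V\le C\lambda_j$. There $\mu_j$ is comparable to $\lambda_j^{-s}d\theta$, and $P_j(\theta,d\zeta)\ge c\lambda_j^{-r}d\zeta$ for $\theta,\zeta$ in the cube. It follows that
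$$
\lambda_j^{-s}\int_{T_j}(g_j-\bar g_j)^2\,d\theta\le C\Delta_j^2 .
$$
Writing $\bar g_j-\bar g_{j-1}=(\bar g_j-g_j)+(g_j-g_{j-1})+(g_{j-1}-\bar g_{j-1})$, we obtain
$$
\lambda_j^{-s}\int_{T_j}(\bar g_j-\bar g_{j-1})^2\,d\theta\le C(\Delta_j+\Delta_{j-1})^2. \tag{7}
$$

For $k\ge j$ and $Q\in\mathcal Q_j$, the bound (1) gives
$$
\mu_k(Q\cap S_k)\le C\lambda_j^{r-s}\le C\lambda_j^{-s}\operatorname{vol}(Q),
$$
and the left side vanishes unless $Q$ is active. Since $\bar g_j-\bar g_{j-1}$ is constant on $Q$, the bound (7) transfers to level $k$:
$$
\|(\bar g_j-\bar g_{j-1})1_{S_k}\|_k\le C(\Delta_j+\Delta_{j-1}).
$$
Now write
$$
g_k=(g_k-\bar g_k)+\sum_{j=1}^k(\bar g_j-\bar g_{j-1})+\bar g_0,
$$
where $\bar g_0$ is a constant with $|\bar g_0|\le C\|g_0\|_0$. This gives $\|g_k1_{S_k}\|_k\le C(\|g_0\|_0+\Delta)$, and Lemma 1 applies. ∎

*Proof of Corollary 1.* Put $d=r-s$. We use the following theorem of Wongkew (1993). If a real algebraic set of dimension $d$ is intersected with a ball of radius $u\ge t$, the $t$-neighborhood of the intersection has volume at most $Ct^{r-d}u^d$, where $C$ depends only on $r$ and the degrees.

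The Zariski closure of $\mathcal D$ has dimension $d$, so (1) holds for $t\le u$. It is trivial for $t>u$. The lower volume bound holds because $\mathcal D$ contains a smooth piece of dimension $d$. This verifies Condition 2.

For the rate, stratify $\mathcal D$ into finitely many smooth semialgebraic manifolds (Bochnak et al., 1998). Let $\Sigma$ be the closed set formed by the strata of dimension less than $d$. If it is empty, interpret distances to it as $1$.

By (1), a ball of radius $\delta$ has mass $O(\delta^d)$ under $\mu_m$, and also under $\mathcal H^d$ restricted to $\mathcal D$. By Wongkew's theorem, the $2\delta$-neighborhood of $\Sigma$ is covered by $O(\delta^{1-d})$ such balls. It therefore has mass $O(\delta)$ under both measures.

For $x\in\mathcal D$, let $\varrho(x)$ be the supremum of $t\le1$ such that every point within distance $t$ of $x$ has a unique nearest point in $\mathcal D$. This function is continuous, semialgebraic and positive outside $\Sigma$. The Łojasiewicz inequality gives $\varrho(x)\ge c\operatorname{dist}(x,\Sigma)^n$ for some $n\ge1$. For $x\notin\Sigma$ and $v$ normal at $x$ with $|v|<\varrho(x)$, the nearest point to $x+v$ is $x$, and the principal curvatures at $x$ are at most $1/\varrho(x)$ in absolute value (Federer, 1959, Theorem 4.8).

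Take $\delta=\lambda^{1/(4n)}$ and $\lambda$ small. On $\{\operatorname{dist}(x,\Sigma)\ge\delta,\ |v|\le\lambda^{1/2}\}$, the normal map $(x,v)\mapsto x+v$ is injective, has Jacobian $1+O(\lambda^{1/4})$, and satisfies $V(x+v)=|v|$. Its image contains every point with $V\le\lambda^{1/2}$ at distance at least $2\delta$ from $\Sigma$. The set $\{V>\lambda^{1/2}\}$ has exponentially small mass. Thus
$$
\int\varphi\,d\mu_m=\int_{\mathbb R^s}e^{-|v|^p}dv\int_{\mathcal D}\varphi f\,d\mathcal H^d+O(\delta).
$$
Divide by the same expression with $\varphi=1$. ∎

### A.4 Proof of Theorem 3

*Step 1: good sets.* For a set $I$ of $s$ coordinates, write $\theta=(x,w)$ with $x\in\mathbb R^s$ the coordinates in $I$, so that $\gamma=\gamma_I\otimes\gamma'$. For an integer $n\ge1$, define the closed set
$$
G_{I,n}=\big\{\theta:\ |\theta|\le n,\ \ |\nu(x+u,w)-\nu(x,w)|\ge|u|/n\ \text{ whenever }|u|\le1/n\big\}.
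$$
By Rademacher's theorem, Fubini's theorem and the rank assumption, these countably many sets cover $\gamma$-almost every point.

Fix $w$ and cover $\{|x|\le n\}$ by finitely many sets of diameter $1/n$. Within each, the points of $G_{I,n}$ with $|\nu-y|\le t$ are at most $2nt$ apart. Hence
$$
\operatorname{vol}\{x:(x,w)\in G_{I,n},\ |\nu(x,w)-y|\le t\}\le C_nt^s\quad\text{for all }w,y,t. \tag{8}
$$
In particular, the law of $\nu$ is absolutely continuous, as in the criterion of Bouleau and Hirsch (1991).

*Step 2: the good sets carry the relaxed posteriors.* Enumerate the sets $G_{I,n}$, and let $G^N$ be the union of the first $N$, with $G^0$ empty. Let $q_N$ be the density of the image under $\nu$ of $\mathcal L\,d\gamma$ restricted to the complement of $G^N$. Then $q_N\downarrow0$ almost everywhere.

Almost every $y$ under the law of $\nu$ is a Lebesgue point of every $q_N$, and satisfies $0<q_0(y)<\infty$ and $q_N(y)\to0$. Fix such a $y$. Approximate identities with an integrable radially decreasing majorant converge at Lebesgue points. Thus, as $j\to\infty$, $Z_j$ has a finite positive limit. This gives $c\le Z_j\le C$ and proves (a).

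Let $\eta_{N,j}$ be the $\mu_j$-mass outside $G^N\cap\{V\le N\lambda_j\}$. The same convergence gives
$$
\limsup_{j\to\infty}\eta_{N,j}\le q_N(y)\int e^{-\|z\|_p^p}dz+q_0(y)\int_{\|z\|_p>N}e^{-\|z\|_p^p}dz .
$$
The right side tends to zero with $N$. For each fixed $j$, $\eta_{N,j}$ decreases to zero. Therefore
$$
\sup_j\eta_{N,j}\to0\quad\text{as }N\to\infty. \tag{9}
$$

In the finite-dimensional case of the theorem, $q$ is a version of $q_0$, so (a) follows in the same way. Let $\chi$ be continuous, with values in $[0,1]$ and compact support in $\{J>0\}$. By the implicit function theorem, the density of $\nu$ under $\chi f\,d\theta$ is continuous. The density of $\nu$ under $(1-\chi)f\,d\theta$ is then continuous at $y$, and its value there tends to zero as $\chi$ increases to $1$ on $\{J>0\}$. By compactness and continuity of $D\nu$, the support of $\chi$ lies in some $G^N$. So (9) again holds.

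*Step 3: an inequality on each good set.* Fix $G=G_{I,n}$ and $N$; constants in this step may depend on them. Write $\mu_j=\int\mu_j^w\,\gamma'(dw)$, where $\mu_j^w(dx)=\lambda_j^{-s}e^{-U_j}\mathcal L\,\gamma_I(dx)$. Define $\Delta_j(w)$ like $\Delta_j$, with $\mu_j^w$ in place of $\mu_j$, and put $a(w)^2=\int g_0^2\,d\mu_0^w$.

Let $(x,w)\in G$ satisfy $V\le N\lambda_k$. For $j\le k$, let $B_j\subset\mathbb R^s$ be the ball of radius $\lambda_j$ about $x$. On $B_j\times\{w\}$ we have $|\theta|\le n+1$ and $V\le C\lambda_j$. The uniform probability on $B_j$ is therefore at most $C\mu_j^w$.

Inequality (4) holds for any two points of $B_j\times\{w\}$. Indeed, their proposal laws differ by a shift of at most $2\lambda_j$ in the coordinates $I$, so they have common mass at least $c$. A proposal moves $\theta$ by at most $\lambda_j(|\theta|+|\xi|)$, so half of this common mass lies within $C\lambda_j$ of $(x,w)$. There $U_j\le C$ and $\mathcal L\ge c$, and both acceptance probabilities are bounded below.

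Let $X_j$ be independent and uniform on $B_j$. Suppressing $w$,
$$
g_k(x)=\{g_k(x)-g_k(X_k)\}+\sum_{j=1}^k\big[(g_j-g_{j-1})(X_j)+\{g_{j-1}(X_j)-g_{j-1}(X_{j-1})\}\big]+g_0(X_0).
$$
The law of $X_j$ is at most $e$ times that of $X_{j-1}$. Taking expectations, and using (4) and the Cauchy–Schwarz inequality,
$$
|g_k(x,w)|\le C\Big\{\Gamma_k(x,w)^{1/2}+a(w)+\sum_{j=0}^k\Delta_j(w)\Big\}.
$$
By (8), the set of $x$ under consideration has $\mu_k^w$-mass at most $C$. Minkowski's inequality yields
$$
\|g_k1_{G\cap\{V\le N\lambda_k\}}\|_k\le C(\|g_0\|_0+\Delta). \tag{10}
$$

*Step 4: mixing.* The kernel $P_0$ is an independence sampler with bounded weights, so $\tau_0<\infty$. Let $g$ be bounded, and center it so that $\int g_0\,d\mu_0=0$. Then $|g|\le\operatorname{osc}(g)=\sup g-\inf g$. Sum the squares of (10) over the sets forming $G^N$, and use (3) and (9). For every $\eta>0$ we get
$$
\operatorname{Var}_\Pi(g)\le C_\eta m^2\mathcal E(g)+\eta\operatorname{osc}(g)^2 .
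$$
This is a weak Poincaré inequality in the sense of Andrieu et al. (2022).

Let $u_t$ be the density of the lazy chain at time $t$, so that $0\le u_t\le M$. The spectral theorem gives $\operatorname{Var}(u_t)-\operatorname{Var}(u_{t+1})\ge\mathcal E(u_t)/2$. Hence some $t<T$ has $\mathcal E(u_t)\le2M^2/T$, and
$$
\operatorname{Var}_\Pi(u_T)\le\operatorname{Var}_\Pi(u_t)\le M^2(2C_\eta m^2/T+\eta).
$$
Taking $\eta=\epsilon^2/M^2$ and $T\ge2C_\eta m^2/\eta$ proves (b). ∎

### A.5 Proof of Theorem 4

Section A.2 gives $Z\le CZ_0$ and $Z_m\ge cZ_0$, which proves the claim about the end levels.

By (6), the law of $(x,y)$ under $\pi_\lambda$ is within $Cs\lambda/R$ in total variation of a product law whose first factor is $\pi_{\mathcal D}$. Also $|\Phi(x,y)-x|\le\kappa|y|$, and $|y|$ has mean at most $Cs\lambda$. This proves the bias bound. By Theorem 1, it remains to bound $\tau_0$.

*Isoperimetry.* By (6), $\pi_{\lambda_0}$ is comparable in the coordinates $(x,y)$ to the product of $\pi_{\mathcal D}$ and a log-concave law on a ball of radius $R$. Any such log-concave law has Cheeger constant at least $c/R$ (Lovász and Simonovits, 1993). Grönwall's inequality gives $\|D_x\Phi\|\le2$ and $\|D_y\Phi\|\le2\kappa$. Applying the two Cheeger inequalities in turn, we find for bounded Lipschitz $\psi$ that
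$$
\inf_{a\in\mathbb R}\int|\psi-a|\,d\pi_{\lambda_0}\le H\int|\nabla\psi|\,d\pi_{\lambda_0},\qquad H=C(1/h+\kappa R). \tag{11}
$$

*Overlap.* Let $\theta\in\mathcal T$. Since $|F^T\nu|\ge|\nu|/\kappa$, with probability at least $0.13$ we have
$$
|W|^2\le100r,\qquad|FW|^2\le100s,\qquad\langle\nu,FW\rangle\le-|\nu|/\kappa .
$$
On this event, for $t\le\sigma_0$ and up to the first exit from $\mathcal T$,
$$
|\nu(\theta+tW)|\le(|\nu|^2-2t|\nu|/\kappa+100t^2s)^{1/2}+50Krt^2 .
$$
The right side is at most $|\nu|$ if $|\nu|>R/2$, and at most $3R/4$ otherwise. So the segment stays in $\mathcal T$.

Along the segment $\nu$ changes by at most $11\sigma_0s^{1/2}$, and $\log f$ by at most $1$. As a function of $\nu$, $U_0$ has Lipschitz constant at most $Cs^2/R$ on $\{|\nu|<R\}$. These proposals are thus accepted with probability at least $c$. Proposal laws from points within $\delta=\sigma_0/10$ differ by at most $0.04$ in total variation. As in Step 2 of Section A.2, the transition laws from such points have common mass at least a universal $b>0$.

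*Conductance.* For a measurable $E\subset\mathcal T$, let $Q=\int_EP_0(\theta,E^c)\,d\pi_{\lambda_0}$. Let $E_1\subset E$ and $E_2\subset\mathcal T\setminus E$ consist of the points that cross to the other side with probability less than $b/2$. These sets are at distance at least $\delta$, and the remaining points have mass at most $4Q/b$.

If both sets are nonempty, apply (11) to $\min\{1,\operatorname{dist}(\cdot,E_1)/\delta\}$. In all cases,
$$
\min\{\pi_{\lambda_0}(E),\pi_{\lambda_0}(E^c)\}\le(1+H/\delta)\,4Q/b .
$$
The spectral gap is at least half the squared conductance (Lawler and Sokal, 1988). Hence
$$
\tau_0\le C(1+H/\delta)^2\le C\kappa^6s^5r^2(1+K/h)^2 .\qquad∎
$$

### A.6 Proof of Theorem 5

(a) Put $U=(V/t)^p$. By (6), the law of $U$ under $\pi_t$ is at most $C$ times the Gamma law with shape $s/p$. Take $g(\theta,t)=p\log V(\theta)$. Its conditional mean given $t$ is $p\log t+\log s+O(1)$. So $\operatorname{Var}(g)\ge cb\log^2(\lambda_0/\lambda)$ once $\lambda_0/\lambda\ge C$.

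Only the Metropolis updates change $g$. By reversibility it suffices to count those that increase $U$, and an increase by $v$ is accepted with probability at most $e^{-v}$. Therefore
$$
\mathcal E(g)\le\sup_tE_{\pi_t}\Big\{\sup_{v>0}e^{-v}\log^2(1+v/U)\Big\}\le C\sup_tE_{\pi_t}\min(U^{-2},U^{-1/4})\le C/s^2 .
$$
The last step uses the moment of order $-2$ when $s/p\ge3$, and that of order $-1/4$ otherwise. The ratio $\operatorname{Var}(g)/\mathcal E(g)$ gives the claim.

(b) By (1), $\pi_\lambda$ gives mass at most $Cu^{r-s}$ to a ball of radius $u$. The sum of the coordinate variances is thus at least $c$.

With $U=(V/\lambda)^p$, the smaller of the target densities at $\theta$ and $\zeta$ is at most $C\lambda^{-s}e^{-U(\theta)/2}e^{-U(\zeta)/2}$, and $\int_{[0,1]^r}e^{-U/2}d\theta\le C\lambda^s$. The sum of the Dirichlet forms of the coordinates is therefore at most
$$
C\sup_\theta\int_{[0,1]^r}e^{-U(\zeta)/2}\,|\zeta-\theta|^2\,\mathrm N(\zeta;\theta,\sigma^2I)\,d\zeta .
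$$
For $\sigma\le1$, summing (1) over shells of width $\sigma$ bounds this by $C\lambda^s\sigma^{2-s}$, and it is also at most $C\sigma^2$. For $\sigma>1$ it is at most $C\lambda^s$. In every case it is at most $C\lambda^{\min(s,2)}$. ∎
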